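\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\sign}{sign}

\title{When Does Total Variation Improve on a Box Constraint?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A binary image with $n$ pixels is determined by about $n/2$ Gaussian measurements and the constraint $x\in[0,1]^n$. It is common to minimize the total variation (TV) in addition. We ask for which images this makes a difference. The answer depends only on the fraction $\rho$ of edges that carry a jump, and it is the same on every connected pixel graph of bounded degree. If $\rho<\sqrt2-1$, then TV saves a number of measurements proportional to $n$. If $\rho>\sqrt2-1$, it changes the outcome with exponentially small probability. We further show that: a) on grids, no convex regularizer improves on the box for all images of a given gradient sparsity above $\sqrt2-1$; b) in every dimension, the worst-case phase transitions of TV-minimization, with and without constraints, are given by the classical $\ell_1$ formulas with soft thresholding replaced by TV denoising; c) the best case over all regular graphs is given by a one-dimensional variational problem.
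\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Images in discrete tomography often take only two values and consist of homogeneous regions. A convex reconstruction method uses the first property through a box constraint and the second through the total variation. This paper determines what the second ingredient adds to the first.

Let $A\in\R^{m\times n}$ have independent standard normal entries. We say that a convex function $f$ \emph{recovers} $\bar x$ if $\bar x$ is the unique solution of
\begin{equation}\label{eq:P}
\min_x f(x)\qquad\text{subject to}\quad Ax=A\bar x .
\end{equation}
Let $D\in\R^{p\times n}$ be the discrete gradient, and let $\iota_C$ be $0$ on $C$ and $+\infty$ elsewhere. Kuske and Petra \cite{KP} study the functions
\begin{align*}
f_1(x)&=\|x\|_1, & f_2&=f_1+\iota_{\R^n_+}, & f_3&=f_1+\iota_{[0,1]^n},\\
f_4(x)&=\|Dx\|_1, & f_5&=f_4+\iota_{\R^n_+}, & f_6&=f_4+\iota_{[0,1]^n}.
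\end{align*}
Lacking formulas for $f_4,f_5,f_6$, they estimate the phase transitions by simulation and plot them against the relative gradient sparsity
\[
\rho(\bar x)=\|D\bar x\|_0/p .
\]

We add to this list the function $f_0=\iota_{[0,1]^n}$, which only asks for a feasible point. By Wendel's theorem \cite{Wen}, $f_0$ recovers any given binary image with probability $2^{1-n}\sum_{j<m}\binom{n-1}{j}$. Its phase transition is therefore at $n/2$, see \cite{DT,MR}. Whenever $f_0$ succeeds, so does $f_6$. Our question is:
\begin{quote}
\emph{For which binary images does $f_6$ need fewer measurements than $f_0$, and how many can it save?}
\end{quote}
The phase transition of TV-minimization depends strongly on where the jumps are \cite{GMS}. One might expect that the first part of the question does too, but it does not.

\subsection{Contribution, Related Work, Organization}
Put $\rho_*=\sqrt2-1$.
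\begin{description}
\item[{\it Critical Gradient Sparsity}] TV improves on the box exactly when $\rho(\bar x)<\rho_*$ (Thm.~\ref{thm:threshold}). The statement is non-asymptotic and covers every graph and every binary image. The closest earlier result concerns $f_3$, first analyzed in \cite{Sto}. The bound of Keiper, Kutyniok, Lee and Pfander for $f_3$ reaches $n/2$ at relative sparsity $1/2$ \cite[Prop.~2.8]{KKLP}. Like their value, ours comes from a first-order computation at vanishing regularization.

\item[{\it Arbitrary Convex Regularizers}] On grids, $\rho_*$ is a limit for all convex methods. For $\rho>\rho_*$, every convex $f$ admits a binary image with $\rho(\bar x)\le\rho$ on which $f$ is no better than $f_0$, up to an exponentially small probability (Thm.~\ref{thm:convex}). This holds although, for $\rho<1/2$, such images form an exponentially small fraction of all binary images. We start from the convex hull of the model class, as in \cite{CRPW}. Barriers for convex penalties under i.i.d.\ priors were proved in \cite{CM}.

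\item[{\it Sharp Performance Bounds}] We determine the worst-case phase transitions of $f_4,f_5,f_6$ at given $\rho$ in every dimension (Thm.~\ref{thm:worst}). For $f_6$ we also determine the best case over all regular graphs (Thm.~\ref{thm:best}) and on the path (Prop.~\ref{prop:1d}). For $f_4$ in one dimension, Donoho, Johnstone and Montanari \cite[Thm.~5.1]{DJM} characterized the minimax denoising risk through risks on finite intervals, which they evaluated numerically, and \cite{ZXCL} linked this risk to the phase transition. Explicit upper and lower bounds, which do not match, appear in \cite{GKM,DHA}. Dense alternating jumps were known to be the worst case in one dimension up to a logarithmic factor \cite{CX,GMS}. We show that they, and checkerboard patches in higher dimensions, are asymptotically the exact worst case.
\end{description}
Section~\ref{sec:cones} contains the deterministic part of the argument. Section~\ref{sec:prob} treats the threshold, and Section~\ref{sec:worst} the extremal images on grids.

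\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. Pixels are the vertices of a simple graph on $[n]$ with $p\ge1$ edges, degrees $k_i$ and incidence matrix $D$. Thus $\TV(x)=\|Dx\|_1=\sum_{ij}|x_i-x_j|$, where each edge is counted once. We put
\[
L_G=\Big(\sum_i k_i^2\Big)^{1/2},\qquad \nu=\frac{4p^2}{L_G^2}.
\]
Regular graphs have $\nu=n$, and connected graphs have $\nu\ge n/\max_i k_i$. The \emph{grid} is $[N]^d$ with nearest neighbor edges. It has $n=N^d$, $p=dn(1-1/N)$ and $\nu\ge n(1-1/N)^2$. In limits on grids, $d$ is fixed and $N\to\infty$. We set
\[
\mc B_\rho=\{x\in\{0,1\}^n:\rho(x)\le\rho\}.
\]
The Euclidean norm is $\|\cdot\|$, the nullspace of $A$ is $\mc N(A)$, and $\mathbf 1_W$ is the indicator vector of a set $W$. Positive and negative parts $y_\pm\ge0$ are taken entrywise, and $\sign 0=0$. Throughout, $X$ is a standard normal vector and $Z,Z'$ are independent standard normal scalars.

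\section{Individual Uniqueness and Descent Cones}\label{sec:cones}

The descent cone of $f$ at $\bar x$ is $\mc D_f(\bar x)=\cone\{x-\bar x: f(x)\le f(\bar x)\}$. The function $f$ recovers $\bar x$ if and only if $\mc D_f(\bar x)\cap\mc N(A)=\{0\}$ \cite{CRPW}. We first write down these cones for TV. Then we show that the convex hull of $\mc B_\rho$ has almost the same cones.

\subsection{Descent Cones of the Total Variation}
For a closed convex cone $C$ and a finite sublinear function $\varphi$, let
\[
K(C,\varphi)=\{h\in C:\varphi(h)\le0\}.
\]
Let $S$ be the set of edges $ij$ with $\bar x_i\ne\bar x_j$, called \emph{jumps}, and let $\Lambda$ be the set of the other edges. The directional derivative of $\TV$ is
\begin{equation}\label{eq:dirder}
\TV'(\bar x;h)=\sum_{ij\in\Lambda}|h_i-h_j|+\sum_i b_ih_i,\qquad b_i=\sum_{j\sim i}\sign(\bar x_i-\bar x_j).
\end{equation}
Since $f_4,f_5,f_6$ are polyhedral, their descent cones are $K(C,\TV'(\bar x;\cdot))$. Here $C$ is the product of the sets $C_i=\R_+$, $\R_-$ or $\R$, according as $\bar x_i$ is at a lower bound, at an upper bound, or at neither.

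For binary $\bar x$ we substitute $h=\Sigma u$, where $\Sigma=\operatorname{diag}(1-2\bar x_i)$. This gives $\Sigma\mc D_{f_0}(\bar x)=\R^n_+$ and $\Sigma\mc D_{f_6}(\bar x)=K(\R^n_+,\varphi_{\bar x})$, with
\begin{equation}\label{eq:phi}
\varphi_{\bar x}(u)=\sum_{ij\in\Lambda}|u_i-u_j|-\sum_{ij\in S}(u_i+u_j).
\end{equation}
By the Cauchy--Schwarz inequality, $\varphi_{\bar x}$ is $L_G$-Lipschitz. In the same way, any edge set $E'$ in a graph of maximum degree at most $2d$ satisfies
\begin{equation}\label{eq:edges}
\sum_{ij\in E'}(|h_i|+|h_j|)\le 2\sqrt{d|E'|}\,\|h\|.
\end{equation}

\subsection{The Convex Hull of the Gradient Sparse Binary Images}
The \emph{oscillation} of a real random variable with finitely many values is its largest value minus its smallest. We use a standard rearrangement argument, compare \cite{CY}.

\begin{lemma}\label{lem:coupling}
Let $W_1,\dots,W_s$ be random objects with finitely many values, and let each $g_a(W_a)$ be real with oscillation at most $\Omega$. Then the $W_a$ can be coupled so that $\sum_a g_a(W_a)$ has oscillation at most $\Omega$.
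\end{lemma}
\begin{proof}
We use induction on $s$. Realize the coupled tuple $(W_1,\dots,W_{s-1})$ on $[0,1]$ so that $\sum_{a<s}g_a(W_a)$ is nondecreasing. Realize $W_s$ on $[0,1]$ so that $g_s(W_s)$ is nonincreasing. Between any two points, the increments of these functions have opposite signs and modulus at most $\Omega$. Hence the increment of their sum has modulus at most $\Omega$.
\end{proof}

\begin{proposition}\label{prop:hull}
On the grid put $\ell=\lceil N^{1/4}\rceil$ and $\omega_N=4d\sqrt{n/\ell}+8d\ell^d$, so that $\omega_N=o(\sqrt n)$. For every $\bar x\in\mc B_\rho$,
\[
K\big(\R^n_+,\ \varphi_{\bar x}+\omega_N\|\cdot\|\big)\ \subset\ \Sigma\cone(\mc B_\rho-\bar x)\ \subset\ \R^n_+ .
\]
\end{proposition}
\begin{proof}
The second inclusion is clear. Let $u$ belong to the cone on the left, with $\|u\|_\infty=1$. We construct a random set $W$ of pixels such that $\EE\mathbf 1_W=u/2$ and flipping $W$ never increases the number of jumps.

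Cut the grid after every $\ell$-th layer in each direction. This gives blocks $B$ of at most $\ell^d$ pixels, and a set $E'$ of at most $dn/\ell$ edges between blocks. Let $k_i'$ be the number of edges of $E'$ at $i$. Define $\varphi_B(v)$ as the sum of those terms of $\varphi_{\bar x}(v)$ whose edge lies inside $B$, plus $\sum_{i\in B}k_i'v_i$. By \eqref{eq:edges} and the choice of $u$,
\begin{equation}\label{eq:slack}
\sum_B\varphi_B(u)\le\varphi_{\bar x}(u)+2\sum_{ij\in E'}(u_i+u_j)\le-8d\ell^d\|u\|\le-8d\ell^d .
\end{equation}

For each block draw $c\in\{0,1\}$ and $t\in[0,1]$ uniformly and independently, and set
\[
W_B=\{i\in B:\bar x_i=c,\ u_i>t\}.
\]
This is the level set decomposition behind the Lov\'asz extension \cite{Lov}, applied to one color at a time. A pixel $i\in B$ lies in $W_B$ with probability $u_i/2$. An edge $ij\in\Lambda$ inside $B$ has exactly one endpoint in $W_B$ with probability $|u_i-u_j|/2$. Hence $\EE\varphi_B(\mathbf 1_{W_B})=\varphi_B(u)/2$. Moreover $|\varphi_B(\mathbf 1_{W_B})|\le2d\ell^d$. By Lem.~\ref{lem:coupling} and \eqref{eq:slack}, the sets $W_B$ can be coupled so that almost surely
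\[
\sum_B\varphi_B(\mathbf 1_{W_B})\le\frac12\sum_B\varphi_B(u)+4d\ell^d\le0 .
\]

Let $W=\bigcup_BW_B$, and let $x^W=\bar x+\Sigma\mathbf 1_W$ be the flipped image. Write $v=\mathbf 1_W$. The contribution of an edge $ij$ to $\TV(x^W)-\TV(\bar x)$ is
\begin{itemize}
\item $|v_i-v_j|$, if $ij\in\Lambda$ lies inside a block;
\item $-(v_i+v_j)$, if $ij\in S$ lies inside a block, since at most one endpoint is flipped;
\item at most $v_i+v_j$, if $ij\in E'$.
\end{itemize}
Therefore $\TV(x^W)-\TV(\bar x)\le\sum_B\varphi_B(\mathbf 1_{W_B})\le0$, and $x^W\in\mc B_\rho$ almost surely. Finally $\Sigma u=2\,\EE(x^W-\bar x)\in\cone(\mc B_\rho-\bar x)$.
\end{proof}

\section{Probabilistic Uniqueness}\label{sec:prob}

\subsection{Phase Transitions and Statistical Dimension}
The statistical dimension of a convex cone $K$ is $\delta(K)=\EE\|\Pi_KX\|^2$, where $\Pi_K$ is the projection onto the closure of $K$. It is monotone in $K$ and invariant under orthogonal maps. We abbreviate $\delta_r(\bar x)=\delta(\mc D_{f_r}(\bar x))$. We use three known facts.
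\begin{enumerate}
\item[(F1)] \cite[Thm.~II]{ALMT} Put $\Delta=\sqrt{8n\log(4/\varepsilon)}$. Then $f$ recovers $\bar x$ with probability at least $1-\varepsilon$ if $m\ge\delta(\mc D_f(\bar x))+\Delta$, and with probability at most $\varepsilon$ if $m\le\delta(\mc D_f(\bar x))-\Delta$.
\item[(F2)] (Crofton formula, \cite[Sect.~5]{ALMT}) Let $K$ be a polyhedral cone that contains no line, and let $1\le m<n$. Let $V_K$ be the dimension of the face of $K$ whose relative interior contains $\Pi_KX$. Then
\[
\PP\big(K\cap\mc N(A)\ne\{0\}\big)=2\,\PP\big(V_K\in\{m+1,m+3,\dots\}\big).
\]
\item[(F3)] (Gaussian concentration) If $g$ is $L$-Lipschitz, then $\operatorname{Var}g(X)\le L^2$ and $\PP(g(X)\ge\EE g(X)+t)\le e^{-t^2/(2L^2)}$ for $t\ge0$.
\end{enumerate}

For a pair $(C,\varphi)$ and $\tau\ge0$ define
\begin{equation}\label{eq:M}
M_\tau(y)=\max_{h\in C}\big\{2\la y,h\ra-\|h\|^2-2\tau\varphi(h)\big\},\qquad J_\varphi(\tau)=\EE M_\tau(X).
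\end{equation}
For the pairs describing $f_4,f_5,f_6$ and $\tau>0$, duality gives $J_\varphi(\tau)=\EE\operatorname{dist}^2(X,\tau\partial f_r(\bar x))$. This is the function simulated in \cite{KP}. Optimizing over the length of $h$ yields
\begin{equation}\label{eq:sqrtM}
\sqrt{M_\tau(y)}=\max_{h\in C,\ \|h\|\le1}\big\{\la y,h\ra-\tau\varphi(h)\big\}.
\end{equation}
The minimax theorem, applied to \eqref{eq:sqrtM}, shows that $K=K(C,\varphi)$ satisfies
\begin{equation}\label{eq:upper}
\|\Pi_Ky\|^2=\inf_{\tau\ge0}M_\tau(y),\qquad\text{hence}\qquad\delta(K)\le\inf_{\tau\ge0}J_\varphi(\tau).
\end{equation}
By \eqref{eq:sqrtM} and Minkowski's inequality,
\begin{equation}\label{eq:stab}
|\varphi-\tilde\varphi|\le\omega\|\cdot\|\quad\Longrightarrow\quad\Big|\sqrt{J_\varphi(\tau)}-\sqrt{J_{\tilde\varphi}(\tau)}\Big|\le\omega\tau .
\end{equation}
We need \eqref{eq:upper} to be accurate up to $o(n)$. Error bounds of this type go back to \cite{ALMT,FM,DHAL}. The following version allows constraints and is proved in the Appendix.

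\begin{lemma}\label{lem:tight}
Fix $\theta>0$ and consider a sequence of pairs $(C,\varphi)$ with $n\to\infty$. Assume that for each pair there are $L>0$ and a unit vector $h^0\in C$ with $|\varphi|\le L\|\cdot\|$ and $\varphi(h^0)\le-\theta L$. Let $\tilde\varphi$ be sublinear with $|\varphi-\tilde\varphi|\le\omega\|\cdot\|$ and $\omega=o(L)$. Then
\[
\delta(K(C,\tilde\varphi))=\inf_{\tau\ge0}J_\varphi(\tau)+o(n),
\]
and the infimum is attained in $[0,\sqrt n/(\theta L)]$.
\end{lemma}

For $(\R^n_+,\varphi_{\bar x})$ take $L=L_G$ and $h^0=\mathbf 1_{[n]}/\sqrt n$. Then $\varphi_{\bar x}(h^0)=-\rho(\bar x)\sqrt{\nu/n}\,L_G$. So the lemma applies whenever $\rho(\bar x)$ and $\nu/n$ stay away from zero.

The next lemma compares recovery events, and is finer than a comparison of statistical dimensions.

\begin{lemma}\label{lem:crofton}
Let $K\subset\R^n_+$ be a polyhedral cone, and let $g$ be continuous with $\{u\in\R^n_+:g(u)<0\}\subset K$. Then, for every $m\ge1$,
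\[
\PP\big(K\cap\mc N(A)=\{0\},\ \R^n_+\cap\mc N(A)\ne\{0\}\big)\le2\,\PP\big(g(X_+)\ge0\big).
\]
\end{lemma}
\begin{proof}
We may assume $m<n$. If $g(X_+)<0$, then $K$ and $\R^n_+$ coincide near $X_+=\Pi_{\R^n_+}X$. In that case $\Pi_KX=X_+$ and $V_K=V_{\R^n_+}$. Since $K\subset\R^n_+$, the probability in question is the difference of the two intersection probabilities. Now apply (F2) to both cones.
\end{proof}

\subsection{The Critical Gradient Sparsity}

\begin{theorem}[Threshold]\label{thm:threshold}
Let $\bar x$ be a binary image on any graph. Put $\rho=\rho(\bar x)$ and
\[
\gamma=\frac{\nu}{4\pi}\Big(1-\frac{\rho}{\rho_*}\Big)^2,\qquad\rho_*=\sqrt2-1 .
\]
\begin{itemize}
\item[(i)] If $\rho<\rho_*$, then $\delta_6(\bar x)\le n/2-\gamma$.
\item[(ii)] If $\rho>\rho_*$, then for every $m$,
\[
\PP\big(f_6\text{ recovers }\bar x\text{ and }f_0\text{ does not}\big)\le2e^{-\gamma/2}.
\]
\end{itemize}
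\end{theorem}
\begin{proof}
We have $|Z-Z'|=|Z_+-Z'_+|+|Z_--Z'_-|$ and $\EE|Z-Z'|=2/\sqrt\pi$. By symmetry $\EE|Z_+-Z'_+|=1/\sqrt\pi$. Also $\EE(Z_++Z'_+)=\sqrt{2/\pi}$. Thus \eqref{eq:phi} gives
\begin{equation}\label{eq:mean}
\EE\varphi_{\bar x}(X_+)=\frac p{\sqrt\pi}\big(1-\rho-\sqrt2\,\rho\big)=\frac p{\sqrt\pi}\Big(1-\frac\rho{\rho_*}\Big).
\end{equation}
The square of this number is $\gamma L_G^2$. Let $K=K(\R^n_+,\varphi_{\bar x})$.

(i) For $u\in K$ we have $\varphi_{\bar x}(X_+)\le L_G\|X_+-u\|$ and $\la X,u\ra\le\la X_+,u\ra$. With $u=\Pi_KX$ we obtain
\[
\|\Pi_KX\|^2=2\la X,u\ra-\|u\|^2\le\|X_+\|^2-\|X_+-u\|^2\le\|X_+\|^2-\frac{(\varphi_{\bar x}(X_+))_+^2}{L_G^2}.
\]
Take expectations and use Jensen's inequality and \eqref{eq:mean}.

(ii) Now the mean \eqref{eq:mean} is negative. The map $y\mapsto\varphi_{\bar x}(y_+)$ is $L_G$-Lipschitz, so (F3) gives $\PP(\varphi_{\bar x}(X_+)\ge0)\le e^{-\gamma/2}$. Apply Lem.~\ref{lem:crofton} to the matrix $A\Sigma$, which has the law of $A$.
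\end{proof}

\begin{remark}
Suppose $\nu$ is of order $n$ and $\rho$ stays away from $\rho_*$. In case (i), take $m=\lfloor(n-\gamma)/2\rfloor$. By (F1), $f_6$ then succeeds and $f_0$ fails with probability tending to one. In case (ii), Wendel's formula gives the success probability of $f_6$ up to an exponentially small error, even inside the transition window.
\end{remark}

\subsection{The Largest Possible Saving}
For a function $\eta\ge0$ with $\EE\eta(Z)^2<\infty$, put
\[
\Phi_\rho(\eta)=(1-\rho)\,\EE|\eta(Z)-\eta(Z')|-2\rho\,\EE\eta(Z).
\]
Define
\begin{equation}\label{eq:psi}
\psi(\rho)=\sup\big\{\EE[2Z\eta(Z)-\eta(Z)^2]:\ \eta\ge0,\ \Phi_\rho(\eta)\le0\big\}.
\end{equation}
Clearly $\psi\le\EE Z_+^2=1/2$. For $c\ge0$, the function $\eta(z)=z_++c\mathbf 1_{z>0}$ has objective value $(1-c^2)/2$, and $\Phi_\rho(\eta)=(1-\rho/\rho_*)/\sqrt\pi-c(3\rho-1)/2$. Hence $\psi(\rho)=1/2$ for $\rho\ge\rho_*$, and
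\begin{equation}\label{eq:quadratic}
\psi(\rho)\ge\frac12-\frac{2(1-\rho/\rho_*)^2}{\pi(3\rho-1)^2}\qquad\text{for }\ \tfrac13<\rho<\rho_* .
\end{equation}

\begin{theorem}[Best case]\label{thm:best}
Consider a sequence of graphs with $n\to\infty$ and $\liminf\nu/n>0$, and binary images with $\rho(\bar x)\to\rho\in(0,1]$.
\begin{itemize}
\item[(i)] We have $\liminf\delta_6(\bar x)/n\ge\psi(\rho)$.
\item[(ii)] Let the graphs be $k$-regular with $k\to\infty$, and let $t_i$ be the fraction of jumps among the edges at $i$. If $\frac1n\sum_i(t_i-\rho)^2\to0$, then $\delta_6(\bar x)/n\to\psi(\rho)$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $\eta$ be feasible in \eqref{eq:psi}, and let $\eta_\varepsilon=\eta+\varepsilon$ with $\varepsilon>0$. Then $\Phi_\rho(\eta_\varepsilon)<0$. So for large $n$ the vector $u_i=\eta_\varepsilon(X_i)$ satisfies $\EE\varphi_{\bar x}(u)=p\,\Phi_{\rho(\bar x)}(\eta_\varepsilon)\le0$. Inserting $u$ in \eqref{eq:M} gives
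\[
J_{\varphi_{\bar x}}(\tau)\ge n\,\EE[2Z\eta_\varepsilon(Z)-\eta_\varepsilon(Z)^2]\qquad\text{for all }\tau\ge0 .
\]
Apply Lem.~\ref{lem:tight}, let $\varepsilon\to0$, and take the supremum over $\eta$.

(ii) The function $\eta=1$ is strictly feasible, so the constraint $\Phi_\rho\le0$ has a Lagrange multiplier $\lambda\ge0$. Let $a$ range over the measurable antisymmetric kernels $a\colon\R^2\to[-1,1]$, and put $\bar a(z)=\EE a(z,Z')$. Then
\[
\EE|\eta(Z)-\eta(Z')|=\max_a2\,\EE[\eta(Z)\bar a(Z)].
\]
The kernels form a weakly compact convex subset of the Gaussian $L^2$ space. By Sion's minimax theorem \cite{Sion},
\begin{align*}
\psi(\rho)&=\sup_{\eta\ge0}\big\{\EE[2Z\eta(Z)-\eta(Z)^2]-\lambda\Phi_\rho(\eta)\big\}\\
&=\min_a\EE\big(Z+\lambda\rho-\lambda(1-\rho)\bar a(Z)\big)_+^2 .
\end{align*}
Fix a minimizer $a$. Using $|u_i-u_j|\ge a(X_i,X_j)(u_i-u_j)$ in \eqref{eq:M}, we get
\[
M_{\lambda/k}(X)\le\sum_i\Big(X_i+\lambda t_i-\frac\lambda k\sum_{j:\,ij\in\Lambda}a(X_i,X_j)\Big)_+^2 .
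\]
Given $X_i$, the inner sum has $k(1-t_i)$ independent terms, each with mean $\bar a(X_i)$ and variance at most one. So the expression in parentheses is within $\lambda(2|t_i-\rho|+k^{-1/2})$ of $X_i+\lambda\rho-\lambda(1-\rho)\bar a(X_i)$ in $L^2$. By \eqref{eq:upper}, $\limsup\delta_6(\bar x)/n\le\psi(\rho)$.
\end{proof}

\begin{remark}
Part (ii) applies, for example, to the parity of the first $\lfloor\rho k\rfloor$ coordinates on the hypercube $\{0,1\}^k$. So (i) is sharp for every $\rho$. By \eqref{eq:quadratic} and Thm.~\ref{thm:threshold}(i), just below $\rho_*$ every binary image on a large grid saves of order $(\rho_*-\rho)^2n$ measurements.
\end{remark}

\subsection{Arbitrary Convex Regularizers}
In the next theorem $f$ may depend on $\rho$, $N$ and $d$ in any way, but not on $A$. It need not be efficiently computable.

\begin{theorem}[No convex regularizer passes $\rho_*$]\label{thm:convex}
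Fix $d$ and $\rho\in(0,1]$. For each $N$, let $f\colon\R^n\to\R\cup\{+\infty\}$ be convex and finite on $\mc B_\rho$, and let $\bar x$ maximize $f$ over $\mc B_\rho$.
\begin{itemize}
\item[(i)] We have $\liminf\delta(\mc D_f(\bar x))/n\ge\psi(\rho)$.
\item[(ii)] If $\rho>\rho_*$, then for $N\ge N_0(d,\rho)$ and every $m$,
\[
\PP\big(f\text{ recovers }\bar x\text{ and }f_0\text{ does not}\big)\le2\exp\Big(-\frac n{9\pi}\Big(1-\frac\rho{\rho_*}\Big)^2\Big).
\]
\end{itemize}
\end{theorem}
\begin{proof}
By the choice of $\bar x$, the cone $\Sigma\mc D_f(\bar x)$ contains the polyhedral cone $K=\Sigma\cone(\mc B_\rho-\bar x)$. If $\|D\bar x\|_0\le\rho p-2d$, then flipping any single pixel gives an element of $\mc B_\rho$. In this case $K=\R^n_+$, and both claims are immediate. So we may assume $\rho-2d/p<\rho(\bar x)\le\rho$.

Let $g=\varphi_{\bar x}+\omega_N\|\cdot\|$. By Prop.~\ref{prop:hull}, $K\supset K(\R^n_+,g)$. Since $\omega_N=o(L_G)$, Lem.~\ref{lem:tight} gives $\delta(K(\R^n_+,g))=\delta_6(\bar x)+o(n)$. Now (i) follows from Thm.~\ref{thm:best}(i).

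For (ii), the map $y\mapsto g(y_+)$ has Lipschitz constant at most $(2d+o(1))\sqrt n$. By \eqref{eq:mean},
\[
\EE g(X_+)=\frac{dn}{\sqrt\pi}\Big(1-\frac\rho{\rho_*}\Big)+o(n).
\]
Both error terms are uniform in $\bar x$, and hence in $f$. By (F3),
\[
\PP(g(X_+)\ge0)\le\exp\Big(-(1-o(1))\frac n{8\pi}\Big(1-\frac\rho{\rho_*}\Big)^2\Big).
\]
Apply Lem.~\ref{lem:crofton} to $K$ and $A\Sigma$.
\end{proof}

\section{Extremal Images on Grids}\label{sec:worst}

For $\rho<\rho_*$ the size of the saving depends on the image. We now find the best guarantee that uses $\rho$ alone. The argument also covers $f_4$ and $f_5$. In this section $\tau=\lambda/(2d)$.

\subsection{Denoising White Noise}
On the grid $[\ell]^d$, let $U$ minimize $\frac12\|X-h\|^2+\tau\TV(h)$ over $h$, and put
\[
R_{d,\ell}(\lambda)=\ell^{-d}\,\EE\|U\|^2 .
\]
The vector $U$ is the maximizer in \eqref{eq:M} for $\varphi=\TV$ without constraints. By homogeneity the maximum equals $\|U\|^2$. In particular $R_{d,\ell}\le1$.

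\begin{lemma}\label{lem:R}
The limit $R_d(\lambda)=\lim_{\ell\to\infty}R_{d,\ell}(\lambda)$ exists, and
\[
\Big|\sqrt{R_{d,\ell}(\lambda)}-\sqrt{R_d(\lambda)}\Big|\le\lambda/\sqrt\ell .
\]
The torus $(\mathbb Z/\ell\mathbb Z)^d$ in place of the grid gives the same limit.
\end{lemma}
\begin{proof}
The grid $[N\ell]^d$ splits into copies of $[\ell]^d$ after deleting at most $d(N\ell)^d/\ell$ edges. By \eqref{eq:edges} and \eqref{eq:stab}, $|\sqrt{R_{d,N\ell}}-\sqrt{R_{d,\ell}}|\le\lambda/\sqrt\ell$. Exchanging $N$ and $\ell$ shows that the sequence is Cauchy, and $N\to\infty$ gives the bound. The torus has $d\ell^{d-1}$ more edges than the grid, so the same estimate compares these two graphs.
\end{proof}

\subsection{One Dual Vector for All Images}
We bound $\delta_r(\bar x)$ by using the dual solution of the denoising problem, whatever $\bar x$ is. Embed the grid in the torus of side $N\ge3$. For a pixel $i$, let $T_i$ be the set of its torus neighbors $j$ such that $ij$ is a jump or is not an edge of the grid. Put $t_i=|T_i|/(2d)$. Counting edges gives
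\begin{equation}\label{eq:sumt}
\frac1n\sum_it_i=\frac{\|D\bar x\|_0+dN^{d-1}}{dn}\le\rho(\bar x)+\frac1N .
\end{equation}

\begin{proposition}\label{prop:cert}
Let $r\in\{4,5,6\}$, let $f_r(\bar x)$ be finite, and let $\lambda\ge0$. Put $q_i(y)=y^2$ if $C_i=\R$, and $q_i(y)=y_+^2$ otherwise. Let $U$ be the denoised white noise on the torus. Then
\[
\delta_r(\bar x)\le\sum_i\big[t_i\,\EE q_i(Z+\lambda)+(1-t_i)\,\EE q_i(U_i)\big].
\]
\end{proposition}
\begin{proof}
By duality, $U_i=X_i-\tau\sum_{j\sim i}\alpha_{ij}$. Here the sum runs over torus neighbors, and $\alpha$ minimizes the norm of the right-hand side subject to $\alpha_{ij}=-\alpha_{ji}\in[-1,1]$. We choose the minimizer $\alpha$ of least Euclidean norm. It is unique, so it is an odd function of $X$ and is equivariant under the automorphisms of the torus.

Put $Y_i=U_i+\tau\sum_{j\in T_i}\alpha_{ij}=X_i-\tau\sum_{j:\,ij\in\Lambda}\alpha_{ij}$. We use $|h_i-h_j|\ge\alpha_{ij}(h_i-h_j)$ in \eqref{eq:dirder}. For the pair $(C,\TV'(\bar x;\cdot))$ this gives
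\[
M_\tau(X)\le\sum_i\max_{h_i\in C_i}\big\{2h_i(Y_i-\tau b_i)-h_i^2\big\}=\sum_iq_i\big(\pm(Y_i-\tau b_i)\big),
\]
with the minus sign when $C_i=\R_-$. The law of $Y_i$ is symmetric and $|b_i|\le|T_i|$. Hence the $i$-th term has expectation at most $\EE q_i(Y_i+\tau|T_i|)$.

Fix $i$, and put $\xi_j=\tau(1+\alpha_{ij})\ge0$ for its $2d$ neighbors $j$. Then
\[
Y_i+\tau|T_i|=U_i+\sum_{j\in T_i}\xi_j,\qquad X_i+\lambda=U_i+\sum_{j\sim i}\xi_j .
\]
Let $w_j=\xi_j/\sum_{j'}\xi_{j'}$, with $w_j=1/(2d)$ if the sum vanishes. By convexity of $q_i$,
\[
q_i(Y_i+\tau|T_i|)\le q_i(U_i)+\sum_{j\in T_i}w_j\,\big[q_i(X_i+\lambda)-q_i(U_i)\big].
\]
The automorphisms that fix $i$ act transitively on its neighbors. So the expectation of $w_j[q_i(X_i+\lambda)-q_i(U_i)]$ is the same for all $2d$ neighbors $j$. Since $\sum_jw_j=1$, it equals $\EE[q_i(X_i+\lambda)-q_i(U_i)]/(2d)$. Sum over $i$ and use \eqref{eq:upper}.
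\end{proof}

\subsection{Case Studies: $f_4$, $f_5$, $f_6$}
Let $\mc X_4$ be the set of all real images with $\rho(x)\le\rho$. Let $\mc X_5$ consist of the nonnegative images in $\mc X_4$ in which two neighbors are equal only if both are zero. Let $\mc X_6=\mc B_\rho$. The restriction in $\mc X_5$ is needed for nonnegativity to matter: at a strictly positive image, $f_5$ and $f_4$ have the same descent cone.

\begin{theorem}[Worst case]\label{thm:worst}
Fix $d\ge1$ and $\rho\in(0,1]$. For $r=4,5,6$ we have $\frac1n\max_{\bar x\in\mc X_r}\delta_r(\bar x)\to\Psi_r(\rho)$, where
\begin{align*}
\Psi_4(\rho)&=\min_{\lambda\ge0}\big\{\rho\,(1+\lambda^2)+(1-\rho)\,R_d(\lambda)\big\},\\
\Psi_5(\rho)&=\min_{\lambda\ge0}\big\{\rho\,(1+\lambda^2)+\tfrac12(1-\rho)\,R_d(\lambda)\big\},\\
\Psi_6(\rho)&=\min_{\lambda\ge0}\big\{\rho\,\EE(Z+\lambda)_+^2+\tfrac12(1-\rho)\,R_d(\lambda)\big\}.
\end{align*}
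Each limit is attained by a checkerboard patch on a zero background.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Fix $\lambda$. On the torus the law of $U_i$ is symmetric and independent of $i$. By Lem.~\ref{lem:R}, $\EE U_i^2=2\,\EE(U_i)_+^2\to R_d(\lambda)$. We apply Prop.~\ref{prop:cert}.

For $f_4$ all $q_i(y)$ equal $y^2$, and for $f_6$ all equal $y_+^2$. For $f_5$, a pixel with $\bar x_i>0$ has $t_i=1$ and contributes $1+\lambda^2$. A pixel with $\bar x_i=0$ contributes at most $t_i(1+\lambda^2)+\frac12(1-t_i)\EE U_i^2$. In each case we obtain an affine function of $\sum_it_i$, which is nondecreasing because $\EE U_i^2\le1$. Use \eqref{eq:sumt}, let $N\to\infty$, and minimize over $\lambda$.

\emph{Lower bound.} Let $P=\{i\in[N]^d:i_1\le\rho(N-1)\}$, and put $\bar x=0$ outside $P$. On $P$ let $\bar x$ be a checkerboard, with values $0,1$ if $r=6$ and values $1,2$ otherwise. At most $d|P|\le\rho p$ edges meet $P$, so $\bar x\in\mc X_r$. Let $\kappa_i=1$ at the larger checkerboard value and $\kappa_i=-1$ at the smaller one.

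Cover all but $o(n)$ of the pixels outside $P$ by disjoint cubes $B$ of side $\ell=\lceil N^{1/4}\rceil$ that avoid $P$. Define
\[
\varphi(h)=2d\sum_{i\in P}\kappa_ih_i+\sum_B\TV(h|_B).
\]
The terms of $\varphi$ and $\TV'(\bar x;\cdot)$ differ only at uncovered pixels and along the boundaries of $P$ and of the cubes. These are $o(n)$ pixels, so the two functions differ by at most $o(\sqrt n)\|h\|$. Moreover $|\varphi|\le2d\sqrt n\|\cdot\|$. The unit vector $h^0=-\kappa\mathbf 1_P/\sqrt{|P|}$ lies in $C$ and has $\varphi(h^0)=-2d\sqrt{|P|}$. By Lem.~\ref{lem:tight}, $\delta_r(\bar x)=\inf_\tau J_\varphi(\tau)+o(n)$, and $\lambda$ may be restricted to a bounded interval.

For $\varphi$, the maximum in \eqref{eq:M} splits over the pixels of $P$ and the cubes. In expectation, a pixel of $P$ contributes $1+\lambda^2$ if $r=4,5$, and $\EE(Z+\lambda)_+^2$ if $r=6$. A cube contributes $\ell^dR_{d,\ell}(\lambda)$ if $r=4$.

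If $r=5,6$, then $h\ge0$ on each cube, and a cube contributes at least $\frac12\ell^dR_{d,\ell}(\lambda)$. To see this, put $Q_y(h)=2\la y,h\ra-\|h\|^2-2\tau\TV(h)$ on the cube. Since $\TV(h)=\TV(h_+)+\TV(h_-)$, we have $Q_y(h)=Q_y(h_+)+Q_{-y}(h_-)$. Thus
\[
\max_hQ_X(h)\le\max_{h\ge0}Q_X(h)+\max_{h\ge0}Q_{-X}(h),
\]
and the two terms on the right have the same expectation.

Finally $|P|/n\to\rho$, and $R_{d,\ell}\to R_d$ uniformly on bounded intervals by Lem.~\ref{lem:R}. Hence $\liminf\delta_r(\bar x)/n\ge\Psi_r(\rho)$.
\end{proof}

\begin{remark}
Replace $R_d$ by the soft thresholding risk $R_0(\lambda)=\EE(|Z|-\lambda)_+^2$. Then the three formulas become the known curves for $f_1$, $f_2$ and $f_3$ \cite{ALMT,DJM,KKLP}. We have $R_0\le R_d$, because $\TV/(2d)\le\|\cdot\|_1$.

We also have $R_{d+1}\le R_d$. Indeed, in dimension $d+1$ the function $\TV/(2d+2)$ is the average of the $d+1$ functions obtained by omitting one direction from $\TV$ and dividing by $2d$, and \eqref{eq:M} is convex in $\varphi$. So the worst-case curves are nonincreasing in $d$ and never fall below the $\ell_1$ curves.
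\end{remark}

\subsection{The Easiest Signals in One Dimension}
For $w\in\mathbb N$, let $\chi_\tau(w)$ be the value $J_\varphi(\tau)$ for $C=\R^w_+$ and
\[
\varphi(u)=\sum_{i<w}|u_{i+1}-u_i|-u_1-u_w .
\]
Extend $\chi_\tau$ to $[1,\infty)$ by linear interpolation.

\begin{proposition}\label{prop:1d}
On the path, binary signals with $\rho(\bar x)\to\rho\in(0,1]$ satisfy
\[
\liminf\frac{\delta_6(\bar x)}n\ge\min_{\tau\ge0}\rho\,\chi_\tau(1/\rho).
\]
If the lengths of the constant runs differ by at most one, then $\delta_6(\bar x)/n$ converges to this value.
\end{proposition}
\begin{proof}
We first show that $\chi_\tau$ is convex, by a lattice argument as in \cite{Top}. For an interval $I$ of integers, let $M(I)$ be the maximum \eqref{eq:M} for the above pair, placed on $I$ with data $(X_i)_{i\in I}$. Let $w\ge2$, and let $u,v$ be the maximizers for $[1,w]$ and $[2,w+1]$. Extend both to $[0,w+2]$ by a constant $c$ larger than all their entries. Their penalties are then $\TV(u)-2c$ and $\TV(v)-2c$.

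Use $\min(u,v)$ as a competitor on $[1,w+1]$ and $\max(u,v)$ as a competitor on $[2,w]$. The sum of the linear and quadratic terms is unchanged, and
\[
\TV(\min(u,v))+\TV(\max(u,v))\le\TV(u)+\TV(v).
\]
Hence $M([1,w+1])+M([2,w])\ge M([1,w])+M([2,w+1])$. Taking expectations proves convexity.

Now let $\bar x$ have $s$ runs, of lengths $w_1,\dots,w_s$, so that $s/n\to\rho$. The function $\varphi_{\bar x}(u)-u_1-u_n$ splits over the runs. By Lem.~\ref{lem:tight},
\[
\delta_6(\bar x)=\min_\tau\sum_a\chi_\tau(w_a)+o(n).
\]
By Jensen's inequality the sum is at least $s\chi_\tau(n/s)$, with equality if the lengths differ by at most one. The function $\chi_\tau(w)$ is jointly continuous, and constant vectors $u$ show that $\chi_\tau(w)\ge4\tau^2/w$. So we may pass to the limit in the minimum.
\end{proof}

\section{Conclusions}
The arrangement of the jumps of a binary image decides how many Gaussian measurements TV saves over the box constraint. Their number alone decides whether there is a saving, and the critical fraction is $\sqrt2-1$. On grids, no other convex regularizer raises this fraction in the worst case. Below it, the asymptotic undersampling rate of $f_6$ on a grid lies between $\psi(\rho)$ and $\Psi_6(\rho)$. The upper curve is attained in every dimension, and the lower one in the limit of large degree.

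We have no closed form for $R_d$, although Lem.~\ref{lem:R} approximates it with an explicit error. We have not determined the easiest images in a fixed dimension $d\ge2$. Our proofs use the rotation invariance of $\mc N(A)$, so they do not cover the tomographic matrices tested in \cite{KP}.

\section*{Appendix}
\begin{proof}[Proof of Lem.~\ref{lem:tight}]
Let $H_\tau=\sqrt{M_\tau}$. By \eqref{eq:sqrtM}, $H_\tau(y)$ is $1$-Lipschitz in $y$ and $L$-Lipschitz in $\tau$, and
\[
H_0(y)\le\|y\|,\qquad H_\tau(y)\ge\la y,h^0\ra+\tau\theta L .
\]
In particular $J_\varphi(0)\le n$ and $\sqrt{J_\varphi(\tau)}\ge\tau\theta L$. So the minimum $\mu^2$ of $J_\varphi$ is at most $n$ and is attained in $[0,\sqrt n/(\theta L)]$.

First let $\tilde\varphi=\varphi$. If $\|X\|\le2\sqrt n$, the same two inequalities show that $\tau\mapsto H_\tau(X)$ attains its minimum in $[0,4\sqrt n/(\theta L)]$. This interval contains $O(\sqrt n)$ multiples of $1/L$. At each of them (F3) gives $\EE H_\tau(X)\ge\mu-1$, and then
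\[
H_\tau(X)\ge\mu-1-\sqrt{2\log n}
\]
with probability at least $1-1/n$. By a union bound and \eqref{eq:upper},
\[
\|\Pi_{K(C,\varphi)}X\|\ge\mu-2-\sqrt{2\log n}
\]
with probability $1-O(n^{-1/2})$. Hence $\mu^2-O(\sqrt{n\log n})\le\delta(K(C,\varphi))\le\mu^2$.

In general, for large $n$ the function $\tilde\varphi$ satisfies the assumptions with $2L$ and $\theta/4$. So $\delta(K(C,\tilde\varphi))=\min J_{\tilde\varphi}+o(n)$, and both $J_\varphi$ and $J_{\tilde\varphi}$ attain their minima in $[0,2\sqrt n/(\theta L)]$. By \eqref{eq:stab}, the square roots of these minima differ by at most $2\omega\sqrt n/(\theta L)=o(\sqrt n)$. Both minima are at most $n$, so they differ by $o(n)$.
\end{proof}

\end{document}
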